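# Undecidability of learning needs no compression

Claude

*Autonomous unpublished manuscript*

**Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff found a learning problem whose solvability is independent of the usual axioms of set theory. Their proof links learning to cardinality through compression schemes. Here we give a direct proof. Cutting a well-ordered set at the largest sampled point lowers its cardinality and loses little probability, so on a small domain a few cuts solve the problem. On a large domain, a classical argument of Kuratowski, applied to the learner itself, produces a distribution on which it always fails. Together these give the exact threshold for learnability, for every domain, accuracy and confidence.**

A learner sees independent draws from an unknown, finitely supported distribution on a set $X$. It must name a finite set that carries most of the probability, and the number of draws may not depend on the distribution. This is an instance of the 'estimating the maximum' (EMX) problem. Ben-David and colleagues [1] showed that for $X=[0,1]$ the axioms of ZFC do not decide whether such a learner exists.

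We reprove this theorem from two lemmas, each with a proof of a few lines. The only probability needed is the union bound and the fact that $n$ draws miss a set of measure $p$ with probability $(1-p)^n$.

## Known proofs

The proof in ref. [1] consists of two equivalences: learnability is equivalent to the existence of a monotone compression scheme, which in turn is equivalent to a bound on $|X|$. To obtain a learner, it builds a scheme that removes one point, boosts that scheme, and invokes the generalization theorem of Littlestone and Warmuth [2]. To rule out a learner, it converts the learner into a scheme, and then converts that scheme repeatedly into smaller schemes on smaller domains.

The earlier preprint [3] has the shortest positive half that we know of. It compresses samples of all sizes at once, takes the union of the reconstructions of all small subsamples, and analyses this union by leave-one-out symmetrization and Markov's inequality. Hart [4] connected the set-theoretic equivalence to Kuratowski's characterization of the alephs [5], while keeping the translation between learning and compression.

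For a different problem, Ben-David, Mansouri and Mehrotra [6] recently argued against learners directly, using the Erdős–Rado theorem. That argument needs domains far larger than $[0,1]$, and their general positive result still uses compression.

## The independence theorem

Let $\mathcal F^*$ be the family of finite subsets of $[0,1]$, and let $\mathcal P^*$ be the class of finitely supported distributions on $[0,1]$.

**Theorem** (ref. [1])**.** *If ZFC is consistent, then it neither proves nor refutes that $\mathcal F^*$ is EMX-learnable with respect to $\mathcal P^*$.*

Apart from elementary facts about cardinals, we quote only the two consistency results that ref. [1] also quotes. If ZFC is consistent, then so is each of the following theories:

1. ZFC together with $2^{\aleph_0}=\aleph_1$ (Gödel [7]).
2. ZFC together with $2^{\aleph_0}>\aleph_\omega$ (Cohen's forcing [8]; see chapter 15 of ref. [9]).

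Here $\aleph_0<\aleph_1<\cdots$ are the first infinite cardinals, $\aleph_\omega$ is their supremum, and $2^{\aleph_0}$ is the cardinality of $[0,1]$.

## Learning and cutting

The idea is to ask less of a sample. Instead of a finite set of large measure, we ask only for a set of large measure whose cardinality is smaller than the current one. Then we ask again with a new sample.

For example, suppose that $2^{\aleph_0}=\aleph_1$. Order $[0,1]$ so that every point has countably many predecessors. Draw ten points and discard everything above the largest. What remains is countable, so enumerate it. Draw ten more points and discard everything in the enumeration after the last entry that was hit. What remains is finite. We will see that its measure exceeds $2/3$ with probability at least $2/3$.

The ingredients are old. Nested well-orderings appear in refs. [1,3,5]. The estimate for one cut is the standard one for tolerance limits and for learning intervals [10,11], and Wald [12] used successive cuts to build tolerance regions. Lemma 2 below is Kuratowski's free set theorem [5], which we prove in full. A similar downward choice of points is used in Proposition 3.3 of ref. [13], and testing a learner on a uniform distribution comes from ref. [1].

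Our contribution is to treat each drop in cardinality as a separate threshold problem with its own data. Once this is done and the free set argument is applied to the learner, neither direction needs compression.

## Learnability and cardinalities

**The learning problem.** Write $\mathcal F^X_{\rm fin}$ for the family of finite subsets of $X$. A *learner* is any function $G$ from finite sequences in $X$ to $\mathcal F^X_{\rm fin}$. Distributions are finitely supported and are defined on all subsets of $X$. The best finite set therefore has measure 1, and the definition in ref. [1] takes the following form.

**Definition 1 (EMX learner).** *$G$ is an $(\epsilon,\delta)$-EMX learner for $\mathcal F^X_{\rm fin}$ if there is a sample size $d$ such that every distribution $P$ on $X$ satisfies*
$$\Pr_{S\sim P^d}\big[P(G(S))\le 1-\epsilon\big]\le\delta .$$

We prove the following in ZFC.

**Theorem 1.** *Let $X$ be a set and let $0<\epsilon,\delta<1$. Then $\mathcal F^X_{\rm fin}$ has an $(\epsilon,\delta)$-EMX learner if and only if $|X|<\aleph_\omega$.*

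The independence theorem follows by taking $X=[0,1]$. The first theory above proves that $\mathcal F^*$ has an $(\epsilon,\delta)$-EMX learner for all $\epsilon,\delta\in(0,1)$. The second proves that it has one for no such pair. Independence thus holds whether learnability is required at $\epsilon=\delta=1/3$, at some pair, or at every pair.

The next two sections prove the two directions of Theorem 1.

## Cuts and small domains

Using the axiom of choice, fix for each infinite $A\subseteq X$ a well-ordering $\preceq_A$ whose type is the initial ordinal of $|A|$. Every segment $\{x\in A:x\preceq_A a\}$ then has cardinality less than $|A|$.

**Definition 2 (cut).** *The cut of an infinite set $A\subseteq X$ by a finite sample $T$ is*
$$A[T]=\{x\in A: x\preceq_A a\},$$
*where $a$ is the $\preceq_A$-largest point of $T$ that lies in $A$. If no point of $T$ lies in $A$, the cut is empty. For finite $A$ we put $A[T]=A$.*

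A cut always lowers the cardinality of an infinite set. It rarely removes much measure.

**Lemma 1.** *For every $A\subseteq X$, every distribution $P$ on $X$ and every $\alpha\in(0,1)$,*
$$\Pr_{T\sim P^n}\big[P(A\setminus A[T])\ge\alpha\big]\le(1-\alpha)^n .$$

**Proof.** Call a sample $T$ of $n$ points from the support of $P$ *bad* if $P(A\setminus A[T])\ge\alpha$. We may assume that a bad sample exists, so $A$ is infinite. The sets $A\setminus A[T]$ for bad $T$ are finitely many final segments of one linear order, so one of them, $R$, is contained in all the others. No sample $T$ meets $A\setminus A[T]$, so every bad sample misses $R$. Since $P(R)\ge\alpha$, the probability of missing $R$ is at most $(1-\alpha)^n$. ∎

**Proof of Theorem 1, 'if'.** Choose an integer $k\ge1$ with $|X|<\aleph_k$. The learner splits its sample into $k$ batches $T_1,\dots,T_k$ of equal size $n$, ignoring any remainder. It forms
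$$A_0=X,\qquad A_j=A_{j-1}[T_j]\quad(j=1,\dots,k),$$
and outputs $A_k$. Only $k$ infinite cardinals lie below $\aleph_k$, so $A_k$ is finite.

If $P(A_k)\le1-\epsilon$, then one of the $k$ cuts removed measure at least $\epsilon/k$. The batch $T_j$ is independent of $A_{j-1}$, so Lemma 1 applies conditionally on $A_{j-1}$. The union bound gives
$$\Pr\big[P(A_k)\le1-\epsilon\big]\le k\,(1-\epsilon/k)^n,$$
which is at most $\delta$ once $n\ge (k/\epsilon)\ln(k/\delta)$. ∎

The earlier example is the case $k=2$, $n=10$, $\epsilon=1/3$, where the bound is $2(5/6)^{10}<1/3$.

## Free sets and large domains

On a large domain there are many points among which the learner never names one that it has not seen.

**Lemma 2.** *Let $|X|\ge\aleph_k$ and let $G:X^d\to\mathcal F^X_{\rm fin}$. There is a set $W\subseteq X$ of $k+1$ points such that, for every $S\in W^d$, each point of $G(S)\cap W$ occurs in $S$.*

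**Proof of Theorem 1, 'only if'.** Suppose that $|X|\ge\aleph_\omega$, and consider any learner $G$ and any sample size $d$. Choose $k$ with $d/(k+1)\le1-\epsilon$, and let $P$ be uniform on the set $W$ from Lemma 2. Every $S\in W^d$ has $P(G(S))\le d/(k+1)\le 1-\epsilon$. So $G$ fails with probability $1>\delta$. ∎

**Proof of Lemma 2.** Fix sets $\varnothing=X_{-1}\subset X_0\subset\dots\subset X_k\subseteq X$ with $|X_i|=\aleph_i$ for $i\ge0$. For $i=k,k-1,\dots,0$ in turn, put $B_i=X_{i-1}\cup\{x_{i+1},\dots,x_k\}$ and choose
$$x_i\in X_i\setminus\Big(B_i\cup\bigcup_{S\in B_i^{\,d}}G(S)\Big).$$
This is possible because the excluded set has cardinality $\aleph_{i-1}$ if $i\ge1$, and is finite if $i=0$. Let $W=\{x_0,\dots,x_k\}$.

Every $x_j$ with $j\ne i$ lies in $B_i$: by definition if $j>i$, and because $X_j\subseteq X_{i-1}$ if $j<i$. Hence the points are distinct. Moreover, a sample $S\in W^d$ that omits $x_i$ belongs to $B_i^{\,d}$, so $x_i\notin G(S)$. ∎

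This completes the proof of Theorem 1 and of the independence theorem.

## Compression as a by-product

Nothing above depends on this section. It shows that the same two constructions also recover the compression theorem of ref. [1].

An $m\to d$ monotone compression scheme for $\mathcal F^X_{\rm fin}$ is a map $\eta:X^d\to\mathcal F^X_{\rm fin}$ such that any $m$ points are contained in $\eta(S)$ for some $d$-tuple $S$ of those points. Theorem 1 of ref. [1] says that a $(k+2)\to(k+1)$ scheme exists exactly when $|X|\le\aleph_k$.

If $|X|\le\aleph_k$, let $\eta$ be our learner with $k+1$ batches of one point each. In each round, feed it the largest of the given points in the ordering of the current set, or any of them if that set is finite. No cut removes a given point, so $\eta$ is a scheme. If $|X|\ge\aleph_{k+1}$, then Lemma 2 applied to any $\eta:X^{k+1}\to\mathcal F^X_{\rm fin}$ gives $k+2$ points that cannot be compressed.

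**Remark.** *Ref. [3] allows countably supported distributions, and Theorem 1 holds for these too. In Lemma 1, let $R$ be the intersection of the sets $A\setminus A[T]$ over all bad $T$. These sets form a countable chain, so $P(R)\ge\alpha$ by continuity of measure. The rest of the proof is unchanged.*

## Conclusion

Both halves of the proof descend through the cardinals $\aleph_k,\dots,\aleph_0$. The learner spends one batch of data on each step, and its opponent hides one point at each step. Learning is therefore possible exactly when finitely many infinite cardinals lie below $|X|$, and ZFC does not decide whether this is so for the continuum.

The direct route removes the translations between learners and schemes, the boosting step, the generalization argument for compression and the descent through smaller schemes. Its cost is quantitative. Our sample size $k\lceil(k/\epsilon)\ln(k/\delta)\rceil$ grows faster in $k$ than the bounds of ref. [3], which has no bearing on learnability or on its independence.
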